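# Follow Two Meta Leaders: Logarithmic Regret in Online Meta-Learning with Bi-Lipschitz Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

In online meta-learning, an agent competes with the best initialization in hindsight, and both may adapt to each task. Follow the meta leader (FTML) has $O(\log T)$ regret when adaptation is one gradient step, small enough to keep the meta-loss convex. Without convexity, the best guarantee we know for an agent built on an offline solver is $O(\sqrt T)$.

We show that the meta-loss need not be convex. Assume that task losses are strongly convex and Lipschitz, and that a solver globally minimizes the FTML objective plus a linear term. Our agent calls the solver twice with independent Gaussian linear terms, adapts both answers, and deploys their average. For any sequence of bi-Lipschitz update procedures with distortion $\kappa$ in dimension $d$, its expected regret is $O(\kappa^2d\log T)$. This covers any fixed number of gradient steps of size below $1/\beta$ on $\beta$-smooth, possibly non-convex, support losses.

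Three lower bounds complement the result. Every agent can suffer regret $\Omega(d\log(T/d))$. An agent that commits to a single initialization can suffer $\Omega(\sqrt T)$. For general bi-Lipschitz updates, the exponent of $\kappa$ cannot be reduced with polynomially many black-box queries. Finally, when predictions are infinitely smooth in the initialization but not bi-Lipschitz, as with smooth neural networks, a second algorithm using an exact solver has regret $O(T^\epsilon)$ for any fixed $\epsilon>0$.

## 1. Introduction

Two lines of work explain when an offline training procedure can be turned into an online learner. The first relies on convexity. Finn et al. (2019) showed that a sufficiently small gradient step preserves the strong convexity of a loss with a Lipschitz Hessian. Repeatedly solving the MAML problem on past tasks then gives logarithmic regret. The second relies on randomization. Adding a random linear term to the offline problem gives $O(\sqrt T)$ regret for arbitrary Lipschitz losses (Agarwal et al., 2019; Suggala and Netrapalli, 2020).

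Several gradient steps, larger steps and higher-order updates all fall outside the first analysis. Finn et al. left multi-step and higher-order updates as open questions. The second analysis applies to them, but it ignores the curvature of the tasks and loses the logarithmic rate.

A one-dimensional example, given in Appendix A, shows where that curvature goes. The initializations $-1$ and $+1$ are equally good, and their midpoint is worse. An agent that must pick one initialization therefore has regret of order $\sqrt T$. However, the midpoint of the two *adapted* models is better than either of them, because the task loss is still strongly convex. Uncertainty about the best initialization thus has a benefit as well as a cost. We prove that the benefit pays for the cost, up to $O(1/t)$ in round $t$.

**Our contributions:** We introduce *follow two meta leaders* (F2ML) and prove an $O(\kappa^2d\log T)$ regret bound for strongly convex, Lipschitz tasks and bi-Lipschitz updates (Theorem 1). The algorithm uses two solver calls per round. For gradient updates it needs no Lipschitz Hessian, and its step size is not tied to the strong convexity constant. We also obtain regret $\tilde O(T^{2/(p+2)})$ for predictions with $p$ bounded derivatives and no lower Lipschitz bound (Theorem 2). Theorem 3 gives the three lower bounds.

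Both upper bounds are reductions to offline meta-training. We do not claim that the non-convex offline problem can be solved in polynomial time.

## 2. Foundations

### 2.1 MAML and Follow the Meta Leader

Task $t$ has a loss $f_t$ and an update procedure $U_t$, which maps an initialization to an adapted model. In MAML (Finn et al., 2017), $U_t(w)=w-\alpha\nabla\hat f_t(w)$, where $\hat f_t$ is the loss on a small support set. Write

$$\ell_t=f_t\circ U_t,\qquad L_t=\ell_1+\dots+\ell_t,\qquad L_0=0.$$

In round $t$, FTML initializes at a minimizer of $L_{t-1}$. Finn et al. (2019) assume that the losses are $G$-Lipschitz, $\beta$-smooth and $\mu$-strongly convex, with $\rho$-Lipschitz Hessians. For one step of size $\alpha\le\min\{1/(2\beta),\,\mu/(8\rho G)\}$, they obtain regret $O((G^2/\mu)\log T)$.

### 2.2 Online Learning with an Offline Solver

Let $\mathcal W\subset\mathbb R^d$ be compact. A *solver with error $\xi$* is a family of measurable maps $\mathcal O_t:\mathbb R^d\to\mathcal W$ such that $\mathcal O_t(\sigma)$ minimizes

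$$L_t(w)-\langle\sigma,w\rangle$$

over $\mathcal W$ to within $\xi$. It is *exact* if $\xi=0$. FTML calls it with $\sigma=0$. Follow the perturbed leader (Hannan, 1957; Kalai and Vempala, 2005) calls it once per round with a random $\sigma$.

## 3. The Online Meta-Learning Problem

Let $\mathcal Y\subset\mathbb R^m$ be a convex set of adapted models. Round $t$ proceeds as follows.

1. The world chooses $U_t:\mathcal W\to\mathcal Y$ and $f_t:\mathcal Y\to\mathbb R$, possibly depending on earlier rounds.
2. The agent receives access to $U_t$ and deploys some $y_t\in\mathcal Y$.
3. The agent pays $f_t(y_t)$ and observes $f_t$.

We use the comparator of Finn et al.:

$$\mathrm{Regret}_T=\sum_{t=1}^Tf_t(y_t)-\min_{w\in\mathcal W}\sum_{t=1}^Tf_t(U_t(w)).$$

Their protocol also requires $y_t=U_t(w_t)$ for some $w_t\in\mathcal W$ chosen before $U_t$ is seen. We call such an agent *single-initialization*. We drop this requirement, since Theorem 3 shows that it rules out logarithmic regret.

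## 4. Algorithm and Analysis

### 4.1 Follow Two Meta Leaders

F2ML has one parameter $\Lambda$, a Lipschitz constant for the meta-losses. In round $t$ it draws fresh independent vectors $Z,Z'\sim N(0,I_d)$ and sets

$$w_t=\mathcal O_{t-1}(\Lambda\sqrt t\,Z),\qquad w_t'=\mathcal O_{t-1}(\Lambda\sqrt t\,Z'),\qquad y_t=\frac{U_t(w_t)+U_t(w_t')}{2}.$$

Both initializations can be computed before the task arrives.

### 4.2 Assumptions

**Assumption 1 (task losses).** Each $f_t$ is $G$-Lipschitz and $\mu$-strongly convex on $\mathcal Y$.

**Assumption 2 (update procedures).** There are $0<a\le b$ such that, for all $t$ and all $w,w'\in\mathcal W$,

$$a\|w-w'\|\le\|U_t(w)-U_t(w')\|\le b\|w-w'\|.$$

We call $\kappa=b/a$ the *distortion*. The maps $U_t$ need not be differentiable or related to one another, and $\mathcal W$ need not be convex.

### 4.3 Analysis

**Theorem 1.** *Under Assumptions 1 and 2, F2ML with $\Lambda=Gb$ and a solver with error $\xi$ satisfies*

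$$\mathbb E\,\mathrm{Regret}_T\le\frac{G^2\kappa^2d}{\mu}\,(25+9\log T)+5\xi T.$$

*Proof.* See Appendix B. ∎

The proof tracks the variance $V_t$ of the perturbed leader. Earlier analyses charge the perturbation in proportion to the diameter of $\mathcal W$. We show that, after the first $8\sqrt d$ rounds, round $t$ costs at most $3\Lambda\sqrt{dV_t/t}$. Averaging gains at least $\mu a^2V_t/4$. The difference is $O(1/t)$ for every value of $V_t$, so the leaders never have to converge.

**Corollary 1 (multi-step and higher-order updates).** *Suppose Assumption 1 holds on a convex set containing every $U_t(\mathcal W)$. Theorem 1 applies in each of the following cases.*

1. *$U_t$ consists of $K$ steps $w\mapsto w-\alpha v_{t,k}(w)$, where each $v_{t,k}$ is $\beta$-Lipschitz and $\alpha\beta<1$. Here $\kappa\le\big(\frac{1+\alpha\beta}{1-\alpha\beta}\big)^K$.*
2. *In addition, each $v_{t,k}$ is the gradient of a convex function. Here $\kappa\le(1-\alpha\beta)^{-K}$.*
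3. *$U_t(w)=\arg\min_y\{\hat f_t(y)+\|y-w\|^2/(2\alpha)\}$, where $\hat f_t$ is convex and $\beta$-smooth and $\alpha>0$ is arbitrary. Here $\kappa\le1+\alpha\beta$.*

*Proof.* In case 1, each step multiplies distances by a factor in $[1-\alpha\beta,1+\alpha\beta]$. In case 2, each step is also nonexpansive. In case 3, the inverse map $y\mapsto y+\alpha\nabla\hat f_t(y)$ multiplies distances by a factor in $[1,1+\alpha\beta]$. ∎

For one step on a convex loss with $\alpha\le1/(2\beta)$, we get $\kappa\le2$ without any condition on $\rho$. Case 1 allows non-convex support losses and a new minibatch at every step. It also covers damped steps along $(\nabla^2\hat f+\lambda I)^{-1}\nabla\hat f$. This direction is $(\beta/\lambda+\rho G/\lambda^2)$-Lipschitz when $\hat f$ is convex, $G$-Lipschitz and $\beta$-smooth with a $\rho$-Lipschitz Hessian. Case 3 is the update of implicit MAML (Rajeswaran et al., 2019).

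When $f_t$ is a population risk, the agent sees only an estimate of it. The estimate need not be strongly convex.

**Corollary 2 (finite query sets).** *Under Assumptions 1 and 2, suppose the solver receives, in place of $f_t$, a random $G$-Lipschitz function on $\mathcal Y$. Suppose that, given the past and $(U_t,f_t)$, this function has mean $f_t$ and is independent of the agent's current noise. Then for every fixed $w\in\mathcal W$, the bound of Theorem 1 holds for $\mathbb E\sum_t[f_t(y_t)-f_t(U_t(w))]$.*

*Proof.* See Appendix B.3. ∎

## 5. Smooth Neural Networks

The loss of a neural network is not strongly convex in its weights. We can instead let $U_t(w)$ be the vector of predictions that the adapted network makes on the query inputs. Squared error then satisfies Assumption 1. The lower bound in Assumption 2 fails, because different weights can give the same predictions. Smoothness recovers most of the rate.

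**Theorem 2.** *Fix an integer $p\ge2$. Let $\mathcal W=[0,1]^d$, and let $\mathcal Y$ be the ball of radius $2$ in $\mathbb R^m$. Suppose that:*

- *each $f_t$ is twice differentiable and satisfies Assumption 1;*
- *each $U_t$ is $C^p$, takes values in the unit ball, and has all partial derivatives of order at most $p$ bounded coordinatewise by $H\ge1$.*

*Given $T$ and an exact solver, there is a randomized agent that always satisfies*

$$\mathrm{Regret}_T\le C\,d^{\,p+5}\log^2(2dmHT)\,\big(\sqrt m\,HT\big)^{2/(p+2)},$$

*where $C$ depends only on $p$, $G$ and $\mu$. If the task sequence is fixed in advance, the expected number of solver calls, derivative evaluations, convex projections and arithmetic operations is polynomial in $d,m,H,T$.*

*Proof.* See Appendix C. ∎

Consider a fixed architecture with smooth activations, such as tanh, softplus or GELU. Let it be adapted by a fixed number of gradient steps on a smooth loss, with bounded data. After rescaling the outputs, the hypotheses hold for every $p$. Regret $O(T^\epsilon)$ is then attainable for any fixed $\epsilon>0$, with a constant depending on $\epsilon$ and the model.

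The agent divides $\mathcal W$ into small cells, learns a Taylor model in each, and combines these learners by exponential weights. There are exponentially many cells. After a random linear perturbation, however, fewer than $41$ are competitive in a given round, in expectation, and the solver can find them.

## 6. Lower Bounds

We ask three questions about Theorem 1. Is averaging needed? Is $d\log T$ the right rate? Is the factor $\kappa^2$ an artifact of the proof?

Call a task *standard* if $f_t$ is quadratic and $U_t$ is one gradient step of size $1/3$ on a $\frac12$-strongly convex, $\frac32$-smooth support loss. Such updates have $\kappa\le5/3$.

**Theorem 3.** *There is an absolute constant $c>0$ for which the following hold. In each case, $\mathcal W$ and $\mathcal Y$ are unit balls, $G$ and $\mu$ are absolute constants, and the task sequence is drawn in advance.*

1. *For $d=1$, every single-initialization agent has expected regret at least $c\sqrt T$ on some distribution of standard tasks with uniformly Lipschitz Hessians.*
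2. *For $d\ge2$ and $T\ge81d$, every agent has expected regret at least $c\,d\log(T/d)$ on some distribution of standard tasks.*
3. *Let $\kappa\ge1200$ and $d\ge32\log_2\kappa$. Consider an agent that accesses the updates only through evaluations and solver calls, at most $2^{d/8}$ in total. The calls may reweight past losses arbitrarily. For some $T\le\kappa^4$, some distribution of tasks with distortion at most $\kappa$, and some exact solver, its expected regret is at least $c\kappa^2$.*

*Proof.* See Appendix A for part 1 and Appendix D for parts 2 and 3. ∎

For constant distortion $\kappa\ge5/3$, constant $G$ and $\mu$, and $T\ge81d^2$, F2ML with an exact solver therefore has the minimax order $d\log T$. Taking $d$ to be a large multiple of $\log\kappa$ in part 3 rules out regret $\mathrm{poly}(d,\log T)\,\kappa^{2-\delta}$ with $\mathrm{poly}(d,T,\kappa)$ queries.

## 7. Connections to Related Work

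**Meta-learning:** Beyond the convex regime of Finn et al. (2019), analyses of MAML have mostly studied stationary points (Fallah et al., 2020; Ji et al., 2020) or local regret (Zhuang et al., 2019). Other work optimizes a convex substitute, such as a regret upper bound (Khodak et al., 2019) or a Moreau envelope (Mishchenko et al., 2023). We compete with the globally best initialization on its actual post-adaptation loss, at the price of assuming a global solver.

**Online learning with offline solvers:** Agarwal et al. (2019) and Suggala and Netrapalli (2020) obtain $O(T^{2/3})$ and $O(\sqrt T)$ regret, respectively, with the solver we use. The closest fast rate is due to Charikar et al. (2026). Their logarithmic bound requires the cumulative loss to be strongly convex with a linearly growing constant. In Appendix A, the expected cumulative loss is concave. Work on hidden convexity (Ghai et al., 2022; Barakat et al., 2026) uses one reparameterization for all rounds, whereas our $U_t$ can change arbitrarily. Our Gaussian potential follows Abernethy et al. (2014). The idea of hiding good experts from a solver, used in Theorem 3(3), is due to Hazan and Koren (2016).

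**Aggregation:** Exponential weights on a fine net gives $O(d\log T)$ regret without a lower Lipschitz bound (see Cesa-Bianchi and Lugosi, 2006), but it sums over exponentially many initializations. Theorem 1 replaces that sum by two minimizations. In statistics, Audibert (2007) showed that mixing two predictors restores fast rates for non-convex classes. Theorem 2 uses online Newton steps (Hazan et al., 2007) with the changing constraints of Luo et al. (2016). Its counting lemma is a continuous relative of the isolation lemma (Mulmuley et al., 1987).

## 8. Discussion and Future Work

Given an offline solver, logarithmic regret follows from curvature of the tasks and bounded distortion of the updates. Convexity of their composition is unnecessary.

**Long inner loops.** Our bound on $\kappa$ can grow exponentially in $K\alpha\beta$. Theorem 3(3) uses general bi-Lipschitz maps, so particular update rules may admit better bounds. Our lower bounds treat $d\log T$ and $\kappa^2$ separately and do not establish their product. We do not claim that the exponent in Theorem 2 is optimal.

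**Memory and computation.** Like FTML, our algorithms retain past tasks. Within its small-step regime, FTML has the advantages of a convex offline problem and a dimension-free bound. We have not studied how F2ML behaves when the solver is replaced by a local method.

## References

- Abernethy, J., Lee, C., Sinha, A., Tewari, A. (2014). Online linear optimization via smoothing. COLT.
- Agarwal, N., Gonen, A., Hazan, E. (2019). Learning in non-convex games with an optimization oracle. COLT.
- Audibert, J.-Y. (2007). Progressive mixture rules are deviation suboptimal. NeurIPS.
- Barakat, A., Kontogiannis, A., Pollatos, V., Panageas, I., Varvitsiotis, A. (2026). Online learning on hidden-convex losses via algorithmic equivalence. arXiv:2605.26373.
- Cesa-Bianchi, N., Lugosi, G. (2006). *Prediction, Learning, and Games*.
- Charikar, M., Pabbaraju, C., Tewari, A. (2026). From non-convex to strongly convex: curvature-adaptive FTPL for online optimization. arXiv:2606.02948.
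- Fallah, A., Mokhtari, A., Ozdaglar, A. (2020). On the convergence theory of gradient-based model-agnostic meta-learning algorithms. AISTATS.
- Finn, C., Abbeel, P., Levine, S. (2017). Model-agnostic meta-learning for fast adaptation of deep networks. ICML.
- Finn, C., Rajeswaran, A., Kakade, S., Levine, S. (2019). Online meta-learning. ICML.
- Ghai, U., Lu, Z., Hazan, E. (2022). Non-convex online learning via algorithmic equivalence. NeurIPS.
- Hannan, J. (1957). Approximation to Bayes risk in repeated play. *Contributions to the Theory of Games* 3.
- Hazan, E., Agarwal, A., Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning* 69.
- Hazan, E., Koren, T. (2016). The computational power of optimization in online learning. STOC.
- Ji, K., Yang, J., Liang, Y. (2020). Theoretical convergence of multi-step model-agnostic meta-learning. arXiv:2002.07836.
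- Kalai, A., Vempala, S. (2005). Efficient algorithms for online decision problems. *JCSS* 71.
- Khodak, M., Balcan, M.-F., Talwalkar, A. (2019). Provable guarantees for gradient-based meta-learning. ICML.
- Luo, H., Agarwal, A., Cesa-Bianchi, N., Langford, J. (2016). Efficient second order online learning by sketching. NeurIPS.
- Mishchenko, K., Hanzely, S., Richtárik, P. (2023). Convergence of first-order algorithms for meta-learning with Moreau envelopes. arXiv:2301.06806.
- Mulmuley, K., Vazirani, U., Vazirani, V. (1987). Matching is as easy as matrix inversion. *Combinatorica* 7.
- Rajeswaran, A., Finn, C., Kakade, S., Levine, S. (2019). Meta-learning with implicit gradients. NeurIPS.
- Suggala, A. S., Netrapalli, P. (2020). Online non-convex learning: following the perturbed leader is optimal. ALT.
- Zhuang, Z., Wang, Y., Yu, K., Lu, S. (2019). No-regret non-convex online meta-learning. arXiv:1910.10196.

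## Appendix A. A One-Dimensional Example

Let $q$ satisfy $\|\nabla^2q\|\le1/4$, and let $z$ be a vector of norm at most $8$. The choices

$$\hat f(w)=\tfrac12\|w\|^2-2q(w),\qquad\alpha=\tfrac13,\qquad f(y)=\tfrac12\|\tfrac32y-z\|^2$$

define a standard task with

$$U(w)=\tfrac23\big(w+\nabla q(w)\big),\qquad\ell(w)=\tfrac12\|w+\nabla q(w)-z\|^2.\tag{1}$$

*Proof of Theorem 3(1).* Let $\epsilon_t$ be independent uniform signs. Take $z_t=8\epsilon_t$ and $q_t(w)=\epsilon_tw^3/24$ on $[-1,1]$. Extend $q_t$ to a $C^2$ function with constant second derivative on each side of this interval. On $[-1,1]$,

$$\ell_t(w)=32-\frac{w^2}{2}+\frac{w^4}{128}-\epsilon_tw\Big(8-\frac{w^2}{8}\Big).$$

The mean loss is smallest at $w=\pm1$. Call that value $\bar\ell$. Since $w_t$ is independent of $\epsilon_t$, the agent's expected total loss is at least $T\bar\ell$. The better endpoint has total loss $T\bar\ell-\frac{63}8|\sum_t\epsilon_t|$. Finally, $\mathbb E|\sum_t\epsilon_t|\ge\sqrt{T/3}$ by Khintchine's inequality. ∎

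In comparison, deploying $(U_t(1)+U_t(-1))/2$ costs $\bar\ell-\frac12$ in every round.

## Appendix B. Analysis of F2ML

### B.1 Notation and Basic Properties

Assumption 1 gives $f_t(y')\ge f_t(y)-G\|y-y'\|+\frac\mu2\|y-y'\|^2$. Adding the same inequality with $y$ and $y'$ exchanged shows that $\mathcal Y$ has diameter at most $2G/\mu$. Every $G$-Lipschitz function on $\mathcal Y$ therefore varies by at most

$$R=2G^2/\mu.$$

Fix any task sequence and define

$$\varphi_t(\sigma)=\max_{w\in\mathcal W}\{\langle\sigma,w\rangle-L_t(w)\},\qquad\Gamma_t(s)=\mathbb E\,\varphi_t(sZ),\qquad Z\sim N(0,I_d).$$

Set

$$s_t=\Lambda\sqrt t,\qquad s_t^+=\Lambda\sqrt{t+\pi/2},\qquad w_t=\mathcal O_{t-1}(s_tZ),\qquad V_t=\mathbb E\|w_t-\mathbb Ew_t\|^2.$$

Each $\ell_t$ is $\Lambda$-Lipschitz.

### B.2 Two Lemmas

The first lemma bounds the effect of a new loss by the effect of a little more noise.

**Lemma 1.** $\ \Gamma_t(s_t)+\mathbb E\,\ell_t(w_t)\le\Gamma_{t-1}(s_t)+2\big[\Gamma_{t-1}(s_t^+)-\Gamma_{t-1}(s_t)+\xi\big].$

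*Proof.* Fix $\sigma$ and let $w=\mathcal O_{t-1}(\sigma)$. The function

$$\psi(v)=\varphi_{t-1}(\sigma+v)-\langle\sigma+v,w\rangle+L_{t-1}(w)$$

is convex and nonnegative. For every $u\in\mathcal W$,

$$\ell_t(w)-\ell_t(u)\le\Lambda\|u-w\|=\max_{\|v\|=\Lambda}\langle v,u-w\rangle.$$

Add $\langle\sigma,u\rangle-L_{t-1}(u)$ and maximize over $u$. This gives

$$\varphi_t(\sigma)+\ell_t(w)\le\max_{\|v\|=\Lambda}\{\varphi_{t-1}(\sigma+v)-\langle v,w\rangle\}\le\varphi_{t-1}(\sigma)+\max_{\|v\|=\Lambda}\psi(v).$$

Let $Y\sim N(0,\frac\pi2\Lambda^2I)$. If $\|v\|=\Lambda$, then $\mathbb E[Y\mid\langle Y,v\rangle>0]=v$. Hence

$$\psi(v)\overset{(a)}\le\mathbb E[\psi(Y)\mid\langle Y,v\rangle>0]\overset{(b)}\le2\,\mathbb E\psi(Y)\overset{(c)}\le2\big[\mathbb E\varphi_{t-1}(\sigma+Y)-\varphi_{t-1}(\sigma)+\xi\big].$$

Step (a) is Jensen's inequality, and (b) uses $\psi\ge0$. Step (c) uses $\mathbb EY=0$ and the accuracy of the solver. Now average over $\sigma=s_tZ$, noting that $s_tZ+Y$ has the law of $s_t^+Z$. ∎

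The second lemma bounds the effect of more noise by the spread of the leader.

**Lemma 2.** *For all $t\ge1$,*

$$\Gamma_{t-1}(s_t)-\Gamma_{t-1}(s_{t-1})\le\Lambda\sqrt{dV_t/t}+\xi.$$

*If $t\ge8\sqrt d$, the same bound holds for $\Gamma_{t-1}(s_t^+)-\Gamma_{t-1}(s_t)$.*

*Proof.* Write $\mathcal O=\mathcal O_{t-1}$ and $\bar w=\mathbb Ew_t$. For $s\le s'$, use $\mathcal O(s'Z)$ as a candidate in the maximum defining $\varphi_{t-1}(sZ)$. Since $\mathbb EZ=0$,

$$\Gamma_{t-1}(s')-\Gamma_{t-1}(s)\le(s'-s)\,\mathbb E\langle Z,\mathcal O(s'Z)-\bar w\rangle+\xi.\tag{2}$$

For $s'=s_t$, Cauchy–Schwarz bounds the expectation by $\sqrt{dV_t}$. Also $s_t-s_{t-1}\le\Lambda/\sqrt t$. This proves the first claim.

For the second, let $x=\pi/(2t)$, so that $s_t^+=s_t\sqrt{1+x}$ and $x\le1/(5\sqrt d)$. The density of $\sqrt{1+x}\,Z$ relative to that of $Z$ is

$$\varrho(z)=(1+x)^{-d/2}\exp\Big(\frac{x\|z\|^2}{2(1+x)}\Big).$$

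Changing measure and applying Cauchy–Schwarz gives

$$\mathbb E\langle Z,\mathcal O(s_t^+Z)-\bar w\rangle=\frac{\mathbb E[\varrho(Z)\langle Z,w_t-\bar w\rangle]}{\sqrt{1+x}}\le\sqrt{V_t\cdot\frac{\mathbb E[\varrho(Z)^2\|Z\|^2]}{1+x}}.$$

The Gaussian integral is

$$\frac{\mathbb E[\varrho(Z)^2\|Z\|^2]}{1+x}=\frac{d\,(1-x^2)^{-d/2}}{1-x}\le\frac54\sqrt{\frac{25}{24}}\;d\le\frac{16}{\pi^2}\,d.$$

Substitute this into (2) and use $s_t^+-s_t\le\pi\Lambda/(4\sqrt t)$. ∎

### B.3 Main Theorem

*Proof of Theorem 1.* For $t\ge8\sqrt d$, Lemmas 1 and 2 give

$$\mathbb E\,\ell_t(w_t)\le\Gamma_{t-1}(s_{t-1})-\Gamma_t(s_t)+3\Lambda\sqrt{dV_t/t}+5\xi.$$

For smaller $t$, replace Lemma 1 by $\Gamma_t(s_t)+\mathbb E\ell_t(w_t)\le\Gamma_{t-1}(s_t)+R$, which holds because $\ell_t$ varies by at most $R$. The same inequality then holds with an extra $R$.

We have $\Gamma_0(0)=0$ and $\Gamma_T(s_T)\ge-\min_wL_T(w)$. Summing over $t$ yields

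$$\sum_t\mathbb E\,\ell_t(w_t)-\min_wL_T(w)\le\sum_t3\Lambda\sqrt{dV_t/t}+8\sqrt d\,R+5\xi T.\tag{3}$$

The two leaders are independent and identically distributed, so $\mathbb E\|w_t-w_t'\|^2=2V_t$. Strong convexity and Assumption 2 give

$$\mathbb Ef_t(y_t)\le\mathbb E\,\ell_t(w_t)-\frac\mu8\,\mathbb E\|U_t(w_t)-U_t(w_t')\|^2\le\mathbb E\,\ell_t(w_t)-\frac{\mu a^2}4V_t.\tag{4}$$

For every $V\ge0$,

$$3\Lambda\sqrt{dV/t}-\frac{\mu a^2}4V\le\frac{9\Lambda^2d}{\mu a^2t}=\frac{9G^2\kappa^2d}{\mu t}.$$

Combine (3) and (4). The stated bound follows from $\sum_t1/t\le1+\log T$ and $8\sqrt d\,R\le16G^2\kappa^2d/\mu$.

These inequalities hold for every task sequence, with each expectation taken only over that round's fresh noise. The world chooses its task before that noise is drawn. The tower property therefore extends the bound to an adaptive world. ∎

*Proof of Corollary 2.* Inequality (3) uses only that the meta-losses are $\Lambda$-Lipschitz and vary by at most $R$. It therefore holds for the observed losses. Replace the minimum by the value at the fixed $w$ and take expectations. By unbiasedness and independence, the observed losses can then be replaced by $f_t\circ U_t$. Inequality (4) still holds for $f_t$, and the proof ends as before. ∎

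## Appendix C. Analysis for Smooth Predictions

Let $X=(\sqrt m\,HT)^{2/(p+2)}$. If $X>T$, the trivial regret bound $RT$ proves Theorem 2, so assume $X\le T$. Define

$$n=\lceil d\sqrt X\rceil,\qquad r=1/n,\qquad\varepsilon=\sqrt m\,H(dr)^p\le X/T\le1,\qquad\eta=\mu/G^2.$$

Take the grid of closed cubes of side $r$, shifted by a uniform element of $\frac rd\{0,\dots,d-1\}^d$. A *cell* is a full-dimensional intersection of one of these cubes with $\mathcal W$. There are at most $N=(n+1)^d$ cells.

### C.1 Learning in One Cell

Let $D=\binom{d+p-1}{p-1}$ and $B=\frac D2+\frac D{2\eta}\log(1+\mu mH^2T)$.

**Lemma 3.** *For each cell $Q$ and each starting round, there is a deterministic learner whose predictions $y_t^Q\in\mathcal Y$ satisfy*

$$\sum_t\big(f_t(y_t^Q)-G\varepsilon\big)\le\sum_t\ell_t(w)+B\qquad\text{for all }w\in Q.$$

*The sums run from the starting round to any round up to $T$.*

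*Proof.* Fix a corner $c$ of $Q$. Let $\theta(w)\in[-1,1]^D$ list the monomials in $w-c$ of degree below $p$. Taylor's theorem gives a matrix $A_t$, with entries bounded by $H$, such that $\|U_t(w)-A_t\theta(w)\|\le\varepsilon$ on $Q$. In particular, $\|A_t\theta(w)\|\le2$.

Number the rounds from $1$, and start with $M_0=I$ and $\tilde\theta_1=0$. Let $\theta_t$ be the projection of $\tilde\theta_t$, in the $M_{t-1}$-norm, onto $\{\theta:\|A_t\theta\|\le2\}$. Predict $y_t^Q=A_t\theta_t$, and update

$$g_t=A_t^\top\nabla f_t(y_t^Q),\qquad M_t=M_{t-1}+\eta g_tg_t^\top,\qquad\tilde\theta_{t+1}=\theta_t-M_t^{-1}g_t.$$

For $\theta=\theta(w)$, strong convexity and then the projection inequality give

$$\begin{aligned}2\big[f_t(y_t^Q)-f_t(A_t\theta)\big]&\le2\langle g_t,\theta_t-\theta\rangle-\eta\langle g_t,\theta_t-\theta\rangle^2\\&\le\|\tilde\theta_t-\theta\|_{M_{t-1}}^2-\|\tilde\theta_{t+1}-\theta\|_{M_t}^2+\|g_t\|_{M_t^{-1}}^2.\end{aligned}$$

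We have $\eta\|g_t\|^2_{M_t^{-1}}\le\log(\det M_t/\det M_{t-1})$ and $\|g_t\|^2\le mDH^2G^2$. The right side therefore sums to at most $2B$. Finally, $f_t(A_t\theta)\le\ell_t(w)+G\varepsilon$. ∎

### C.2 Few Cells Are Competitive

**Lemma 4.** *Let $F$ be a fixed continuous function on $[0,1]^d$, and let $\delta>0$. Set $\lambda=8d^2\log(4d)/r^2$ and $S=d\lambda\delta$. Draw $\sigma$ uniformly from $[0,S]^d$, independently of the grid. The expected number of cells containing a $\delta$-approximate minimizer of $F(w)-\langle\sigma,w\rangle$ is at most $2e^3<41$.*

*Proof.* By scaling, assume $\delta=1$. Let $\varphi(\sigma)=\max_w\{\langle\sigma,w\rangle-F(w)\}$, and let $g$ be the density of $N(0,I/\lambda)$. Define

$$E(\sigma,w)=\varphi(\sigma)-\langle\sigma,w\rangle+F(w),\qquad k(\sigma,u)=\max_we^{-E(\sigma,w)}g(w-u).$$

We first show that $\mathbb E_\sigma\int k(\sigma,u)\,du\le e$.

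For $z\in\mathbb R^d$, let $\sigma_z$ minimize $\varphi(\cdot)+\|\cdot-z\|^2/(2\lambda)$. Then $w_z=(z-\sigma_z)/\lambda$ lies in $\partial\varphi(\sigma_z)\subset[0,1]^d$. Take $z=\sigma+\lambda u$. The subgradient inequality, together with $F(w)\ge\langle\sigma_z,w\rangle-\varphi(\sigma_z)$, gives

$$E(\sigma,w)\ge\langle\sigma-\sigma_z,w_z-w\rangle=\lambda\langle w_z-u,w_z-w\rangle\ge\tfrac\lambda2\|w_z-u\|^2-\tfrac\lambda2\|w-u\|^2.$$

Thus $k(\sigma,u)\le g(x)$, where $x=w_z-u$.

The substitution $(\sigma,u)\mapsto(z,x)$ preserves volume: it is a shear, followed by a reflection and translation for each fixed $z$. Moreover, $z+\lambda x=\sigma+\lambda w_z\in[0,S+\lambda]^d$. Integrating first over $z$ gives

$$\mathbb E_\sigma\int k(\sigma,u)\,du\le(1+\lambda/S)^d\le e.$$

Now suppose a cell contains a point $w$ with $E(\sigma,w)\le1$. By the choice of $\lambda$, at least half the mass of $g$ has $\ell_\infty$-norm below $r/(2d)$. So $k(\sigma,\cdot)$ has integral at least $1/(2e)$ over the open $\ell_\infty$-neighborhood of that cell of radius $r/(2d)$.

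Fix $u$. In each coordinate, a grid wall lies within distance less than $r/(2d)$ of $u$ with probability at most $1/d$, and there is at most one such wall. The expected number of these neighborhoods containing $u$ is therefore at most $(1+1/d)^d\le e$. Summing over cells bounds the expected count by $2e\cdot e\cdot e$. ∎

### C.3 Proof of Theorem 2

Let $\Delta=B+R+\eta^{-1}\log(TN)$. Draw $\sigma$ once, as in Lemma 4 with $\delta=\Delta+1$. Write $F_t(w)=L_t(w)-\langle\sigma,w\rangle$ and $F_t^*=\min F_t$.

**Finding the cells.** After round $t$, the agent computes a pool $\mathcal P_t$ that includes every cell containing a point with $F_t\le F_t^*+\Delta$. With $\varphi_t$ as in Appendix B, define

$$\bar L_t(w)=\max_{x\in[0,S]^d}\{\langle x,w\rangle-\varphi_t(x)\},\qquad\bar F_t(w)=\bar L_t(w)-\langle\sigma,w\rangle.$$

Then $F_t^*\le\bar F_t\le F_t$. For any box $Q\subset\mathcal W$, the minimax theorem gives

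$$\min_Q\bar F_t=\max_{x\in[0,S]^d}\Big\{\min_{w\in Q}\langle x-\sigma,w\rangle-\varphi_t(x)\Big\}.$$

The function being maximized is concave and $\sqrt d$-Lipschitz. One solver call gives its value and a supergradient. Projected supergradient ascent therefore finds a lower bound on $\min_Q\bar F_t$, accurate to within $1$, in $O(d^2S^2)$ calls.

Recursively halve the grid into boxes of cells, discarding a box when its lower bound exceeds $F_t^*+\Delta$. Let $\mathcal P_t$ be the surviving cells. This pool has the required property.

Every surviving box contains a $(\Delta+1)$-approximate minimizer of $\bar F_t$. If the tasks are fixed in advance, Lemma 4 applies to $\bar L_t$. Fewer than $41$ boxes then survive at each depth, in expectation, and the depth is $O(d\log(n+1))$. This proves the complexity claim.

**Combining the cells.** Each cell in the pool has a score $J_t(Q)$ and runs the learner of Lemma 3, started when the cell last entered.

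- Cells in $\mathcal P_0$ have score $F_0^*$.
- A cell in $\mathcal P_t\setminus\mathcal P_{t-1}$ has score $F_t^*+\Delta-R$.
- A cell in both pools has score $J_{t-1}(Q)+f_t(y_t^Q)-G\varepsilon$.

In round $t$, the agent deploys the average of $y_t^Q$ over $Q\in\mathcal P_{t-1}$, with weights proportional to $e^{-\eta J_{t-1}(Q)}$.

**Regret.** The gap $F_t(w)-F_t^*$ changes by at most $R$ per round. A cell's score on entry is therefore at most the minimum of $F_t$ on that cell. Lemma 3 then gives

$$J_t(Q)\le\min_QF_t+B\qquad\text{for all }Q\in\mathcal P_t.$$

A cell containing a minimizer of $F_t$ lies in both $\mathcal P_{t-1}$ and $\mathcal P_t$, and has weight at least $e^{-\eta(F_t^*+B)}$. By the choice of $\Delta$, all entering cells together weigh at most $1/T$ times this amount.

Let $\Omega_t=\sum_{Q\in\mathcal P_t}e^{-\eta J_t(Q)}$. Since $\nabla^2f_t\succeq\eta\nabla f_t\nabla f_t^\top$, the function $e^{-\eta f_t}$ is concave. Jensen's inequality gives

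$$\Omega_t\le(1+1/T)\,\Omega_{t-1}\,e^{-\eta(f_t(y_t)-G\varepsilon)}.$$

Also $\Omega_0\le Ne^{-\eta F_0^*}$ and $\Omega_T\ge e^{-\eta(F_T^*+B)}$. Using $F_T^*\le\min L_T$ and $F_0^*\ge-dS$, we conclude that

$$\mathrm{Regret}_T\le dS+G\varepsilon T+B+\eta^{-1}(1+\log N).$$

Here $dS=8d^4n^2(\Delta+1)\log(4d)$, with $n^2\le4d^2X$ and $\Delta=O(d^{p-1}\log(2dmHT))$. Since $\varepsilon T\le X$, the theorem follows. ∎

## Appendix D. The Remaining Lower Bounds

### D.1 Proof of Theorem 3(2)

Choose a smooth function $\psi$, supported in the ball of radius $1/4$, with $\|\nabla^2\psi\|\le1/4$ and $\psi(u)=\gamma u_1$ for $\|u\|\le1/8$. A radial cutoff of $\gamma u_1$ works for some absolute constant $\gamma\in(0,1/4]$.

By a volume argument, the unit ball of the hyperplane $e_1^\perp$ contains $2^{d-1}$ points at mutual distance at least $1/2$. Index them as $v_\omega$, for $\omega\in\{\pm1\}^{d-1}$.

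**Tasks.** There are $J=\lfloor\log_{81}(T/d)\rfloor$ stages, numbered from $0$. Stage $j$ has a center $c_j$, with $c_0=0$, and a radius $r_j=\gamma9^{-j}/3$. It consists of $d-1$ blocks of $n_j=81^j$ rounds. In block $i$, use task (1) with

$$q(w)=\sum_\omega\omega_i\,r_j^2\,\psi\Big(\frac{w-c_j}{r_j}-v_\omega\Big),\qquad z_t=c_j+\epsilon_te_1,$$

where the $\epsilon_t$ are independent uniform signs. The supports have disjoint interiors, so $\|\nabla^2q\|\le1/4$.

At the end of the stage, let $\omega_i^*$ be the sign of the sum of the $\epsilon_t$ in block $i$. Set $c_{j+1}=c_j+r_jv_{\omega^*}$. After the last stage, use $q=0$ and $z_t=c_J$. Those final rounds contribute nonnegative regret against $c_J$.

**Regret.** In each round of stage $j$, any agent has expected loss at least $1/2$. The comparator $c_J$ lies in $e_1^\perp$, within $r_j/8$ of $c_{j+1}$. In block $i$ we therefore have $\nabla q(c_J)=\gamma r_j\omega_i^*e_1$, and

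$$\ell_t(c_J)\le\tfrac12-\gamma r_j\omega_i^*\epsilon_t+r_j^2.$$

The expected regret of the block is at least

$$\gamma r_j\sqrt{n_j/3}-n_jr_j^2=\gamma^2\Big(\frac1{3\sqrt3}-\frac19\Big)\ge\frac{\gamma^2}{13}.$$

There are $(d-1)J$ blocks, which proves the claim. ∎

### D.2 Proof of Theorem 3(3)

Set

$$M=\lfloor(\kappa/1200)^2\rfloor,\qquad\theta=\frac1{6\sqrt M},\qquad r=\frac\theta{10},\qquad a=\frac r{10}.$$

The game has $M$ phases of $1/(4r^2)=900M$ rounds each, so $T=900M^2\le\kappa^4$.

**Random bumps.** Let $\mathcal N$ be a maximal set of unit vectors at mutual angle at least $\theta$. Then $|\mathcal N|\le(1+4/\theta)^d$, and the caps of angle $\theta$ around its points cover the sphere. A cap of angle $2\theta$ has at least $2(2\cos\theta)^{d-2}\ge2^{d/2}$ times the area of a cap of angle $\theta$. Every point of $\mathcal N$ therefore has at least $2^{d/2}$ net points within angle $3\theta$.

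Color the net points independently. Each color $(j,\pm)$, for $1\le j\le M$, has probability $\nu=2^{-d/4}$, and the remaining points are blank. Let $\mathcal E$ be the event that every color occurs within angle $4\theta$ of every unit vector. By a union bound,

$$\Pr(\mathcal E^c)\le2M|\mathcal N|e^{-2^{d/4}}\le0.01.$$

For each $v$ of color $(j,\pm)$, place a *bump*

$$\chi_v(w)=\big(r-\|w-R_jv\|\big)_+,\qquad R_j=\frac34-\frac j{4M}.$$

Whatever the colors, the centers of different bumps are at least $\theta/4>2r$ apart. Their supports are therefore disjoint.

**Tasks.** Draw independent uniform signs $\omega_1,\dots,\omega_M$, and define the $1$-Lipschitz functions

$$h_j=\sum_{v\text{ of color }(j,+)}\chi_v-\sum_{v\text{ of color }(j,-)}\chi_v+\omega_j\sum_{v\text{ of phase}>j}\chi_v.$$

In phase $j$, let

$$U_t(w)=\Big(h_j(w),\ aw,\ a\sqrt{4-\|w\|^2}\Big),\qquad f_t(y)=\|y-z_te_1\|^2.$$

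Given the signs, the labels $z_t\in\{\pm1\}$ are independent with mean $r\omega_j$. The distortion is at most $2/a\le\kappa$, and

$$\ell_t(w)=(h_j(w)-z_t)^2+4a^2.$$

**Later bumps stay hidden.** Consider a simulated game in which every query in phase $j$ is answered after erasing all bumps of later phases. The erased instance does not depend on $\omega_j$. Call the evaluation point, or the returned minimizer, the *point* of a query.

Condition on the signs, the labels, the agent's randomness and the locations of all colors of phase at most $j$. This determines the points of the simulated queries in phase $j$. Each point can lie in the bump of at most one net vector, and that vector has a later color with conditional probability at most $2M\nu$. The probability that any query point lies in an erased bump is thus at most $2^{d/8}\cdot2M\nu\le0.01$.

Suppose this never happens and that $\mathcal E$ holds. Simulated evaluations are then correct. To see that simulated solver answers are also correct, take a point $x+u$ in an erased bump with center $x$. By $\mathcal E$, there is a bump center $x'$ of color $(j,\omega_j)$ with

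$$\langle\sigma,x'\rangle\ge R_j\cos(4\theta)\|\sigma\|\ge R_{j+1}\|\sigma\|\ge\langle\sigma,x\rangle.$$

The functions $h_1,\dots,h_j$ take the same values at $x'+u$ as at $x+u$. So $x'+u$ is at least as good under any reweighting of the losses. The true minimum is therefore no smaller than the simulated one, and the simulated answer attains it.

Let the real solver return the simulated answer whenever that answer is a true minimizer, and any true minimizer otherwise. With probability at least $0.98$, the event $\mathcal E$ holds and the two games coincide.

**Regret.** During phase $j$ of the simulated game, information about $\omega_j$ comes only from at most $1/(4r^2)$ labels. The KL divergence between their two possible laws is at most

$$\frac1{4r^2}\cdot r\log\frac{1+r}{1-r}\le0.51.$$

By Pinsker's inequality, the first coordinate of $y_t$ satisfies $\omega_jy_{t,1}\le0$ with probability at least $0.24$. In the real game conditioned on $\mathcal E$, this probability is at least $1/5$.

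Take that conditional law as the task distribution, and compare with the center of a bump of color $(M,\omega_M)$. At that point $h_j=r\omega_j$ for every $j$. The expected regret in each round of phase $j$ is at least

$$\mathbb E(y_{t,1}-r\omega_j)^2-4a^2\ge\frac{r^2}5-\frac{r^2}{25}.$$

Since $Tr^2=M/4$, the total is at least $M/25\ge c\kappa^2$. ∎
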